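\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{openproblem}{Open Problem}

\newcommand{\clique}{\ensuremath{\mathsf{UCC}_1}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{A Polynomial Bandwidth Lower Bound for Minimum Spanning Tree\\ in One Round of the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that computing a minimum spanning tree (MST) in one round of the unicast congested clique requires a link bandwidth of $\Omega(\sqrt n\log n)$ bits, if each tree edge has to be output by one of its endpoints. The bound holds for success probability $3/4$, with shared randomness, and for weights in $\{1,\dots,n\}$. The previous bound, due to Robinson, was $\Omega(\log^3 n)$. For these weights and graphs of degeneracy at most $D$, where $16\le D\le\sqrt n$, we obtain the tight bound $\Theta(D\log n)$.

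We also prove a polynomial lower bound when \emph{any} node may output \emph{any} edge. In that setting, for every constant $\varepsilon>0$, one-round algorithms with error at most $1/n$ need bandwidth $\Omega(n^{1/2-\varepsilon})$ on graphs with weights up to $n^{O(1/\varepsilon)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study how large the messages must be if a minimum spanning tree (MST) is to be computed in a single round of the congested clique~\cite{LPPP03}. The input is a connected graph $G$ on $n$ nodes with edge weights in $[W]=\{1,\dots,W\}$. The nodes have distinct IDs from $[n]$. Each node starts with its \emph{view}, which consists of its own ID, the IDs of its neighbors (the $\mathsf{KT}_1$ assumption), and the weights of its incident edges. All nodes know $n$ and $W$ and share a random string.

In the one-round \emph{unicast} congested clique, written $\clique$ as in~\cite{Rob23a}, each node sends a separate message of at most $L\ge1$ bits to each other node, and then outputs a set of edges. We call $L$ the \emph{bandwidth}. Local computation is unrestricted.

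We distinguish two output conventions. With \emph{unrestricted output}, an execution is correct if the union of all outputs is an MST of $G$. With \emph{endpoint output}, which is the convention of~\cite{Rob23a}, each edge of this tree must in addition be output by at least one of its endpoints. A graph has \emph{degeneracy} at most $D$ if each of its nonempty subgraphs has a vertex of degree at most $D$. Logarithms are to base $2$.

\section{Our Contributions and Related Work}\label{sec:contrib}

With bandwidth $O(\log n)$, the round complexity of MST in the unicast congested clique has dropped from $O(\log\log n)$~\cite{LPPP03}, through $O(\log\log\log n)$~\cite{HPPSS15} and $O(\log^*n)$~\cite{GP16}, to a constant~\cite{JN18,Now21}. Robinson~\cite{Rob23a} showed that this constant is at least two: a $\clique$ algorithm with endpoint output and success probability $3/4$ needs bandwidth $\Omega(\log^3n)$. His proof is a reduction from Yu's lower bound~\cite{Yu21} for connectivity in the distributed sketching model, where every node sends one message to a referee. Connectivity has sketches of $O(\log^3n)$ bits~\cite{AGM12}, so that reduction cannot give more. It left open whether polylogarithmic bandwidth suffices in one round. Our main result is that it does not.

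\begin{theorem}\label{thm:main}
Every randomized $\clique$ algorithm that computes an MST with endpoint output, with probability at least $3/4$ on each $n$-node graph with weights in $[n]$, has bandwidth $\Omega(\sqrt n\log n)$.

More generally, suppose that the algorithm is only required to work on graphs with weights in $[W]$ and degeneracy at most $D$. If $m=\min\{\sqrt n,W,D\}\ge16$, then its bandwidth is $\Omega\bigl(m\log(2W/m)\bigr)$.
\end{theorem}

The theorem also applies to exact MST in the distributed sketching model, since the sketches can be sent to all nodes. Ties between weights are not essential. The endpoints of an edge can break ties using their IDs, so the bound $\Omega(\sqrt n\log n)$ also holds for distinct weights in $[n^3]$.

Both Theorem~\ref{thm:main} and the bound of~\cite{Rob23a} use the fact that only two known nodes are responsible for a given edge. With unrestricted output, the algorithm can spread this responsibility over the whole network in a way that depends on the input. Our second theorem covers such algorithms, at the price of a smaller error probability and larger weights.

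\begin{theorem}\label{thm:any}
Consider a randomized $\clique$ algorithm that computes an MST with unrestricted output, with probability at least $1-1/n$ on each $n$-node graph with weights in $[W]$.
\begin{enumerate}
\item[(a)] If $W\ge n^c$ for a constant $c>1$, then its bandwidth is $\Omega\bigl(n^{(c-1)/\lceil 2c\rceil}\bigr)$. The exponent tends to $1/2$ as $c$ grows.
\item[(b)] If $W\ge n^{2\log n}$, then its bandwidth is $\Omega\bigl(\sqrt{n/\log n}\bigr)$.
\end{enumerate}
\end{theorem}

For comparison, we record some upper bounds. They are routine consequences of the reconstruction protocol of Becker et al.~\cite{BMNRST11} and the sketches of Ahn, Guha, and McGregor~\cite{AGM12}, and we claim no novelty for them.

\begin{proposition}\label{prop:upper}
In the unicast congested clique, an MST can be computed
\begin{enumerate}
\item[(a)] deterministically in one round, with endpoint output and bandwidth $O(D\log(nW))$, on graphs of degeneracy at most $D$;
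\item[(b)] in one round, with endpoint output and bandwidth $O(W\log^3n)$, if $W\le n$;
\item[(c)] with bandwidth $O(\log^3n)$, if $W\le n$, either in one round with unrestricted output or in two rounds with endpoint output.
\end{enumerate}
The algorithms in (b) and (c) succeed with probability at least $1-1/n$.
\end{proposition}

Thus Theorem~\ref{thm:main} is tight for $16\le D\le\sqrt n$ and $W\ge n$. There the optimal bandwidth is $\Theta(D\log W)$, and finding an MST is asymptotically as expensive as sending the whole graph to every node. For general graphs and $16\le W\le\sqrt n$, the theorem is tight up to a factor $O(\log^3n)$. Part~(c) shows that polynomial bandwidth in Theorem~\ref{thm:any}(a) requires $c>1$. It also gives a tradeoff between rounds and bandwidth, as asked for in~\cite[Open Problem~1]{Rob23a}: for weights in $[n]$ and endpoint output, a second round lowers the bandwidth from $\Omega(\sqrt n\log n)$ to $O(\log^3n)$. For general graphs with polynomial weights, we do not close the gap to the trivial one-round upper bound of $O(n\log n)$.

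Lower bounds for many rounds of the unicast clique would imply new circuit lower bounds~\cite{DKO14}, so most of the related work concerns distributed sketching. The main obstacle there, as here, is that each edge is seen by two nodes. Nelson and Yu~\cite{NY19} handled it in their $\Omega(\log^3n)$ bound for spanning forests. They give each of many nodes some private and some shared neighbors, and keep the shared neighbors too few to report on everyone. Polynomial sketching bounds are known for other problems, including maximal matching and maximal independent set~\cite{AKO20} and BFS trees~\cite{Rob23b}. Recently, Robinson and Tan~\cite{RT26} proved a sketching bound of $\Omega(\min\{n,\log(1/\delta)\}^{1/3})$ for connectivity and spanning trees with tiny error $\delta$; this gives no improvement for constant or inverse-polynomial error. For those error regimes, we know of no earlier bound above $\Omega(\log^3n)$ for MST with polynomial weights, either in $\clique$ or for general sketches.

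In dynamic streams, exact MST needs $\Omega(n^2)$ space in one pass. Assadi, Kol, and Zhang~\cite{AKZ24} describe this bound as folklore and extend it to a multi-pass tradeoff, starting from the augmented indexing problem of Miltersen et al.~\cite{MNSW98}. Streaming bounds apply to linear sketches but not to our model, where a node can, for instance, send its lightest edge.

Our proofs use three earlier ideas: the test edge of~\cite{Rob23a}, the private and shared neighbors of~\cite{NY19}, and the encoding of augmented indexing by comparisons and minima~\cite{MNSW98,AKZ24}. Combining them directly calls for $d^2$ nodes with $d$ private neighbors each to obtain a bound of order $d$, which stops at $d\approx n^{1/3}$. We instead let groups of $d$ nodes use the same private neighbors. We then expose the edge of interest by deleting edges only between nodes whose views are already revealed in the analysis. This takes $O(d^2)$ nodes. For Theorem~\ref{thm:any}, we nest several copies of the construction at finer and finer weight scales, so that no node is likely to resolve all of them.

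\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We define a random graph, called a \emph{block}, that hides one bit in the weight of the lightest edge across a cut. We show that short messages reveal little about this bit, and then add an edge that belongs to the MST exactly when the bit is $1$.

\subsection{The block}

Fix integers $d\ge2$ and $b\ge1$, an \emph{offset} $o\ge1$, and a \emph{step} $\Delta\ge1$. Identify $\ZZ_d$ with $\{0,\dots,d-1\}$ and put $B=d\,2^{b+1}$. A block has $2d^2+d$ vertices with fixed IDs:
\[
\text{\emph{rows} }u_{g,i},\qquad \text{\emph{columns} }v_{j,z},\qquad \text{\emph{hubs} }h_g\qquad(g,i,j,z\in\ZZ_d).
\]
We call $g$ the \emph{group} of $u_{g,i}$ and $j$ the \emph{position} of $v_{j,z}$. The second index of a column is computed modulo $d$; all other arithmetic is over the integers. The block is attached to two further vertices $s$ and $t$.

Sample the following independently and uniformly:
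\begin{itemize}
\item a $b$-bit integer $X_{g,i,j}$ for each \emph{entry} $(g,i,j)\in\ZZ_d^3$;
\item a shift vector $\sigma\in\ZZ_d^d$;
\item a \emph{query} $Q=(g^*,i^*,j^*,p^*)\in\ZZ_d^3\times[b]$.
\end{itemize}
The \emph{rank} of an entry is
\[
\rho(g,i,j)=(i+j)2^b+X_{g,i,j}+1\in[B-1].
\]
For $j\ge j^*$, we call $v_{j,\sigma_j}$ a \emph{shared} column. For $j<j^*$, we call $v_{j,\sigma_j+g}$ a \emph{private} column of group~$g$. The rows $u_{g^*,i}$ with $i<i^*$ are \emph{truncated}. The block has the following edges; see Figure~\ref{fig:block}.
\begin{enumerate}
\item For each $j\ge j^*$, every row $u_{g,i}$ is joined to the shared column $v_{j,\sigma_j}$ with weight $o+\Delta\rho(g,i,j)$.
\item For each $j<j^*$, every row $u_{g,i}$ that is not truncated is joined to the private column $v_{j,\sigma_j+g}$ with weight $o+\Delta\rho(g,i,j)$.
\item Edges of weight $1$ join every row $u_{g,i}$ that is not truncated to $h_g$, join $s$ to $h_{g^*}$, and join $t$ to all columns $v_{j,z}$ with $j\ge j^*$.
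\end{enumerate}

\begin{figure}[t]
\centering
\begin{tikzpicture}[box/.style={draw,rounded corners,align=center,font=\small,fill=gray!10},pt/.style={draw,circle,inner sep=2pt,minimum size=7mm}]
\node[pt] (s) at (0,2.7) {$s$};
\node[pt] (h) at (0,1.35) {$h_{g^*}$};
\node[box] (r) at (0,0) {rows $u_{g^*,i}$, $i\ge i^*$};
\node[box] (p) at (0,-1.5) {private columns\\ of group $g^*$};
\node[pt] (t) at (8,2.7) {$t$};
\node[box] (c) at (8,0) {shared columns};
\node[box] (x) at (6,-1.5) {truncated rows\\ $u_{g^*,i}$, $i<i^*$};
\node[box] (y) at (10,-1.5) {other groups, with hubs\\ and private columns};
\draw (s)--node[left]{$1$}(h);
\draw (h)--node[left]{$1$}(r);
\draw (t)--node[right]{$1$}(c);
\draw (r)--(p) (c)--(x) (c)--(y);
\draw[very thick] (r)--node[above,pos=0.63,font=\small]{minimum weight $w^*$}(c);
\draw[very thick] (s)--node[above,pos=0.6,font=\small]{test edge, weight $\tau$}(t);
\draw[dashed] (2.5,3.3)--(2.5,-2.2);
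\end{tikzpicture}
\caption{A block together with the test edge $\{s,t\}$. Columns adjacent only to $t$ are omitted. The truncated rows have no edges to the left side, so the queried entry gives the lightest block edge across the dashed cut.}
\label{fig:block}
\end{figure}

Write $\rho^*=\rho(g^*,i^*,j^*)$ and $w^*=o+\Delta\rho^*$, and let
\[
S=\{h_{g^*}\}\cup\{u_{g^*,i}:i\ge i^*\}\cup\{v_{j,\sigma_j+g^*}:j<j^*\}.
\]

\begin{lemma}\label{lem:cut}
The block together with $s$ and $t$ is connected. It contains an $s$--$t$ path whose edges have weight at most $w^*$. Every block edge with exactly one endpoint in $S\cup\{s\}$ has weight at least $w^*$.
\end{lemma}

\begin{proof}
All columns at positions $j\ge j^*$ are adjacent to $t$, and all rows are adjacent to $v_{j^*,\sigma_{j^*}}$. The hub and the private columns of group $g$ are adjacent to $u_{g,d-1}$, which is never truncated, and every column at a position $j<j^*$ is private to some group. As $s$ is adjacent to a hub, the graph is connected. The required path is $s,h_{g^*},u_{g^*,i^*},v_{j^*,\sigma_{j^*}},t$.

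The block edges leaving $S\cup\{s\}$ are those of the entries $(g^*,i,j)$ with $i\ge i^*$ and $j\ge j^*$. Except for the queried entry, these satisfy $i+j>i^*+j^*$ and hence have rank larger than $\rho^*$.
\end{proof}

The \emph{hidden bit} $Y$ is the $p^*$-th most significant bit of $X_{g^*,i^*,j^*}$. The \emph{side information} $K$ consists of
\begin{itemize}
\item $Q$ and $\sigma$;
\item all $X_{g,i,j}$ such that $j<j^*$ or $(g,i)$ is lexicographically smaller than $(g^*,i^*)$;
\item the first $p^*-1$ bits of $X_{g^*,i^*,j^*}$.
\end{itemize}
Note that $Y$ is uniform and independent of $K$. Let $\xi$ be the $b$-bit integer formed by these $p^*-1$ bits, followed by a one and then zeros. The \emph{threshold} $\theta=(i^*+j^*)2^b+\xi$ lies in $[B-1]$ and is determined by $K$. Since $Y=1$ if and only if $X_{g^*,i^*,j^*}\ge\xi$, we have
\begin{equation}\label{eq:threshold}
\rho^*\ge\theta+1\ \text{ if }Y=1,\qquad\qquad \rho^*\le\theta\ \text{ if }Y=0.
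\end{equation}

\subsection{What the messages reveal}

We write $\HH$ for entropy, $\II$ for mutual information, and $H_2$ for the binary entropy function. We will use that $1-H_2(1/4)=1-H_2(3/4)>1/6$. The set $A$ in the next lemma is needed only for Theorem~\ref{thm:any}.

\begin{lemma}\label{lem:info}
Fix $o$ and $\Delta$. Suppose that each vertex of the block computes a message as a fixed function of its view, with at most $2^\lambda$ possible values. Let $M$ be the tuple of these messages. Let $A$ be a fixed set of block vertices, and let $V_A$ be the tuple of their views. Then
\[
\HH(Y\mid K,M,V_A)\ \ge\ 1-\frac{2\lambda}{db}-\frac{|A|}{d}.
\]
\end{lemma}

\begin{proof}
Let $F$ be the set of entries $(g,i,j)$ such that $A$ contains $u_{g,i}$ or some column at position $j$. This is a fixed set of at most $|A|d^2$ of the $d^3$ entries, and $V_A$ is determined by $Q$, $\sigma$, and the values $X_F$ of these entries. If the queried entry is not in $F$, then $Y$ is uniform given $K$ and $X_F$. Hence
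\[
\HH(Y\mid K,M,V_A)\ \ge\ \HH(Y\mid K,M,X_F)\ \ge\ 1-\frac{|A|}{d}-\II(Y;M\mid K,X_F).
\]
From now on, condition on an arbitrary value of $X_F$. The variables $X_{g,i,j}$, $\sigma$, and $Q$ remain mutually independent, and $\sigma$ and $Q$ remain uniform. Using only these properties, we show that $\II(Y;M\mid K)\le2\lambda/(db)$.

Number the rows by $r=gd+i\in\{0,\dots,d^2-1\}$. Write $X_{r,j}=X_{g,i,j}$ and $X_r=(X_{r,j})_{j\in\ZZ_d}$. For $0\le r\le d^2$, let
\[
O_{r,j}=(X_{r',j'}: r'<r\text{ or }j'<j).
\]
The block does not depend on $p^*$, so we may write $M^{r,j}$ for the messages when the queried entry is $(r,j)$. Averaging over $Q$ and applying the chain rule to the $b$ bits of $X_{r,j}$ gives
\begin{equation}\label{eq:average}
\II(Y;M\mid K)=\frac1{d^3b}\sum_{r,j}\II(X_{r,j};M^{r,j}\mid\sigma,O_{r,j}).
\end{equation}

Next we express $M^{r,j}$ through messages that do not depend on the queried row. If row $r=gd+i$ is not truncated, its view is determined by $X_r$ and by the vector $z\in\ZZ_d^d$ that lists its column neighbors $v_{0,z_0},\dots,v_{d-1,z_{d-1}}$. Denote its message on this view by $\phi_r(z,X_r)$. When $j^*=j$, the vector is $z^{g,j}$, where
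\[
z^{g,j}_{j'}=\begin{cases}\sigma_{j'}+g \bmod d&\text{if }j'<j,\\ \sigma_{j'}&\text{if }j'\ge j.\end{cases}
\]
For \emph{every} row $r=gd+i$, define $R^j_r=\phi_r(z^{g,j},X_r)$, and let $R^j=(R^j_r)_r$. Let $C^j$ be the tuple of messages of the shared columns when $j^*=j$. A shared column is adjacent to $t$ and to all rows, whether truncated or not. Therefore $C^j$ is a function of $\sigma$ and $X$ that does not depend on $(g^*,i^*)$.

The tuple $(\sigma,O_{r,j},R^j,C^j)$ determines $M^{r,j}$. Indeed, a row $r'\ge r$ is not truncated and sends $R^j_{r'}$, and the shared columns send $C^j$. The views of the rows $r'<r$, of the hubs, and of all other columns are determined by $\sigma$ and $O_{r,j}$. So the $(r,j)$-th term of the sum in~\eqref{eq:average} is at most $\alpha_{r,j}+\beta_{r,j}$, where
\[
\alpha_{r,j}=\II(X_{r,j};R^j\mid\sigma,O_{r,j}),\qquad
\beta_{r,j}=\II(X_{r,j};C^j\mid\sigma,R^j,O_{r,j}).
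\]

\emph{The rows.} Fix $r=gd+i$. Given $\sigma$, the values and messages of the other rows are jointly independent of $X_r$. The part of $O_{r,j}$ that lies in row $r$ is $X_{r,<j}$. Thus
\[
\alpha_{r,j}=\II\bigl(X_{r,j};\phi_r(z^{g,j},X_r)\mid\sigma,X_{r,<j}\bigr).
\]
For each $j$, the map $\sigma\mapsto z^{g,j}$ is a bijection of $\ZZ_d^d$. Hence, if $Z$ is uniform on $\ZZ_d^d$ and independent of $X$, then
\begin{equation}\label{eq:rows}
\sum_j\alpha_{r,j}=\sum_j\II\bigl(X_{r,j};\phi_r(Z,X_r)\mid Z,X_{r,<j}\bigr)=\II\bigl(X_r;\phi_r(Z,X_r)\mid Z\bigr)\le\lambda.
\end{equation}

\emph{The shared columns.} Fix $j$. Since $O_{r+1,j}$ contains both $O_{r,j}$ and $X_{r,j}$,
\[
\beta_{r,j}\le\HH(C^j\mid\sigma,R^j,O_{r,j})-\HH(C^j\mid\sigma,R^j,O_{r+1,j}).
\]
Neither $C^j$ nor $R^j$ depends on $r$, so these differences telescope. There are at most $d$ shared columns, which gives
\begin{equation}\label{eq:columns}
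\sum_r\beta_{r,j}\le\HH(C^j\mid\sigma)\le d\lambda.
\end{equation}

Summing~\eqref{eq:rows} over the $d^2$ rows and~\eqref{eq:columns} over the $d$ positions bounds the sum in~\eqref{eq:average} by $2d^2\lambda$. Therefore $\II(Y;M\mid K)\le2\lambda/(db)$.
\end{proof}

\subsection{Adding the test edge}

Suppose that $n\ge3d^2$, so that $n\ge2d^2+d+2$. Let $G$ consist of one block with $o=1$ and $\Delta=2$, the vertices $s$ and $t$, and a \emph{test edge} $\{s,t\}$ of weight $\tau=2\theta+2$. The remaining vertices are \emph{padding}, and each is joined to $t$ by an edge of weight $1$.

All weights are at most $2B=d\,2^{b+2}$. Each row has degree at most $d+1$, and deleting the rows leaves a forest, so $G$ has degeneracy at most $d+1$.

\begin{observation}\label{obs:one}
The graph $G$ is connected. If $Y=1$, every MST of $G$ contains $\{s,t\}$. If $Y=0$, no MST of $G$ contains it.
\end{observation}

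\begin{proof}
We use Lemma~\ref{lem:cut} and~\eqref{eq:threshold}. Connectivity is immediate. If $Y=1$, then $w^*\ge2\theta+3>\tau$, so the test edge is the unique lightest edge leaving $S\cup\{s\}$. If $Y=0$, then $w^*\le2\theta+1<\tau$, so it is the unique heaviest edge of a cycle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d=\lfloor m/8\rfloor$ and $b=\lfloor\log(W/(4d))\rfloor$. Then $d\ge2$ and $d\ge m/16$. Since $W/(4d)\ge2W/m\ge2$, we also have $b\ge1$ and $b\ge\frac12\log(2W/m)$. Moreover $3d^2\le n$, $d+1\le D$, and $d\,2^{b+2}\le W$, so $G$ is always a legal input.

By averaging, we can fix the random string so that the algorithm is correct with probability at least $3/4$ over $G$. Let $M$ list, for each block vertex, the pair of messages that it sends to $s$ and $t$. A single message has at most $2^{L+1}\le2^{2L}$ possible values, counting shorter messages and silence. So Lemma~\ref{lem:info} applies with $\lambda=4L$ and $A=\emptyset$.

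The side information $K$ determines the views of $s$, $t$, and the padding vertices, and hence all messages sent by them. Consequently, $(K,M)$ determines the outputs of $s$ and $t$. By Observation~\ref{obs:one}, in a correct execution at least one of them outputs $\{s,t\}$ if and only if $Y=1$. Fano's inequality and Lemma~\ref{lem:info} now give
\[
1-\frac{8L}{db}\le\HH(Y\mid K,M)\le H_2(1/4)<\frac56 .
\]
Thus $L>db/48=\Omega(m\log(2W/m))$. The first statement of the theorem is the case $W=D=n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:any}}\label{sec:any}

We place $k$ blocks in parallel between $s$ and $t$, so that the test edge belongs to the MST exactly when all $k$ hidden bits are $1$. A node can then output this edge safely only if it is confident about every hidden bit. The blocks have independent queries, yet all of them must be compared with the same test weight. We achieve this by making their thresholds the successive base-$B$ digits of that weight, up to scaling.

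Let $k\ge1$, $d\ge2$, and $b\ge1$ satisfy $n\ge\max\{3kd^2,24k\}$. For $\ell\in[k]$, sample independent copies $U_\ell$ of the triple $(X,\sigma,Q)$. Let $Y_\ell$, $K_\ell$, and $\theta_\ell$ be the hidden bit, side information, and threshold defined by $U_\ell$. Put
\[
\Delta_\ell=2B^{k-\ell},\qquad o_1=1,\qquad o_{\ell+1}=o_\ell+\Delta_\ell\theta_\ell,\qquad \tau=o_{k+1}+1.
\]
The graph $G_k$ consists of $k$ blocks on fixed disjoint vertex sets, where block $\ell$ is built from $U_\ell$ with offset $o_\ell$ and step $\Delta_\ell$. All blocks are attached to the same vertices $s$ and $t$. We add the test edge $\{s,t\}$ of weight $\tau$, and padding vertices as before. Ranks and thresholds are at most $B-1$, so all weights are at most $2B^k$. Write $\mathbf Y=(Y_1,\dots,Y_k)$, which is uniform on $\{0,1\}^k$. Let $\mathbf 1$ be the all-ones vector, and let $\mathbf e_\ell$ be the $\ell$-th unit vector.

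\begin{observation}\label{obs:many}
The graph $G_k$ is connected. If $\mathbf Y=\mathbf 1$, every MST of $G_k$ contains $\{s,t\}$. Otherwise, no MST of $G_k$ contains it.
\end{observation}

\begin{proof}
Connectivity follows from Lemma~\ref{lem:cut}. For each $\ell$, the difference $\tau-o_{\ell+1}=1+\sum_{\ell'>\ell}\Delta_{\ell'}\theta_{\ell'}$ is at least $1$ and at most $1+2(B^{k-\ell}-1)=\Delta_\ell-1$. Therefore
\[
o_\ell+\Delta_\ell\theta_\ell<\tau<o_\ell+\Delta_\ell(\theta_\ell+1).
\]
Let $w^*_\ell$ and $S_\ell$ denote the weight $w^*$ and the set $S$ of block $\ell$. By~\eqref{eq:threshold}, we have $w^*_\ell>\tau$ if $Y_\ell=1$, and $w^*_\ell<\tau$ if $Y_\ell=0$. Now apply Lemma~\ref{lem:cut}. If $\mathbf Y=\mathbf 1$, the test edge is the unique lightest edge leaving $\{s\}\cup S_1\cup\dots\cup S_k$. If $Y_\ell=0$, it is the unique heaviest edge of a cycle through block $\ell$.
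\end{proof}

Consider an algorithm with bandwidth $L$ and unrestricted output that errs with probability at most $1/n$ on every possible graph $G_k$. For a set $A$ of nodes, let $\mathcal E_A$ be the event that some node of $A$ outputs $\{s,t\}$.

\begin{lemma}\label{lem:coalition}
Let $A$ be a fixed set of at most $a$ nodes, and let $\delta=\frac ad\left(1+\frac{4L}b\right)$. Then
\[
\Pr[\mathcal E_A\mid\mathbf Y=\mathbf 1]\le(12\delta)^k+\frac{3k}n .
\]
\end{lemma}

\begin{proof}
First fix the random string of the algorithm arbitrarily. Let $T_\ell$ consist of $K_\ell$, all messages sent from block $\ell$ to $A$, and the views of the nodes of $A$ that lie in block $\ell$. The views of $s$, $t$, and the padding vertices are determined by $K_1,\dots,K_k$. Hence $T=(T_1,\dots,T_k)$ determines the views and incoming messages of all nodes of $A$, and thus whether $\mathcal E_A$ occurs.

There is a fixed function $\psi_\ell$ with $T_\ell=\psi_\ell(U_\ell,o_\ell)$, and $o_\ell$ is a function of $T_{<\ell}$. For any possible value $\gamma=(\gamma_1,\dots,\gamma_k)$ of $T$ and any $\ell$, we therefore have the equality of events
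\[
\{T_{\le\ell}=\gamma_{\le\ell}\}=\bigcap_{\ell'\le\ell}\bigl\{\psi_{\ell'}\bigl(U_{\ell'},o_{\ell'}(\gamma_{<\ell'})\bigr)=\gamma_{\ell'}\bigr\}.
\]
The $\ell'$-th event on the right depends only on $U_{\ell'}$. Since $U_1,\dots,U_k$ are independent, it follows that
\begin{enumerate}
\item[(i)] given $T_{<\ell}$, the offset $o_\ell$ is fixed and $U_\ell$ has its original distribution;
\item[(ii)] given $T$, the bits $Y_1,\dots,Y_k$ are independent, and $\pi_\ell:=\Pr[Y_\ell=1\mid T]$ equals $\Pr[Y_\ell=1\mid T_{\le\ell}]$.
\end{enumerate}

By (i), after conditioning on any value of $T_{<\ell}$ we can apply Lemma~\ref{lem:info} to block $\ell$, with $\lambda=2aL$ and the nodes of $A$ in that block. Together with (ii), this yields $\mathbb E[1-H_2(\pi_\ell)\mid T_{<\ell}]\le\delta$. If $\pi_\ell>3/4$, then $1-H_2(\pi_\ell)>1/6$, so Markov's inequality gives $\Pr[\pi_\ell>3/4\mid T_{<\ell}]\le6\delta$. As $\pi_1,\dots,\pi_{\ell-1}$ are determined by $T_{<\ell}$, these bounds multiply:
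\[
\Pr[\pi_\ell>3/4\text{ for all }\ell]\le(6\delta)^k .
\]
On the other hand, if $\pi_\ell\le3/4$ for some $\ell$, then $\pi_\ell\le3(1-\pi_\ell)$, and (ii) implies
\[
\Pr[\mathbf Y=\mathbf 1\mid T]\le3\Pr[\mathbf Y=\mathbf 1-\mathbf e_\ell\mid T].
\]
Taking the expectation over the values of $T$ for which $\mathcal E_A$ occurs, we obtain
\begin{equation}\label{eq:flip}
\Pr[\mathcal E_A,\ \mathbf Y=\mathbf 1]\le(6\delta)^k+3\sum_{\ell=1}^k\Pr[\mathcal E_A,\ \mathbf Y=\mathbf 1-\mathbf e_\ell].
\end{equation}

Inequality~\eqref{eq:flip} holds for every random string, so it also holds when the probabilities include the randomness of the algorithm. By Observation~\ref{obs:many}, the event $\mathcal E_A$ is an error whenever $\mathbf Y\ne\mathbf 1$. Each term of the sum is therefore at most $2^{-k}/n$. Dividing by $\Pr[\mathbf Y=\mathbf 1]=2^{-k}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
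Take parameters $k,d,b$ as above with $2B^k\le W$. Partition the nodes into $\lceil n/(24k)\rceil\le n/(12k)$ sets of size at most $a=24k$. Given $\mathbf Y=\mathbf 1$, some node outputs the test edge with probability at least $1-1/n\ge3/4$. By Lemma~\ref{lem:coalition} and a union bound,
\[
\frac34\le\frac n{12k}(12\delta)^k+\frac14 .
\]
Hence $(12\delta)^k\ge1/n$, that is,
\begin{equation}\label{eq:final}
1+\frac{4L}b\ \ge\ \frac{d\,n^{-1/k}}{288\,k}.
\end{equation}
It remains to choose the parameters. We may assume that $n$ is sufficiently large, so that $d\ge2$ and $n\ge24k$ in both cases below.

For (a), let $k=\lceil2c\rceil$, $b=1$, and $d=\lfloor n^{c/k}/(8k)\rfloor$. Since $c/k\le1/2$, we have $3kd^2\le n$. Also $B=4d\le n^{c/k}/2$, so $2B^k\le n^c\le W$. As $L\ge1$, inequality~\eqref{eq:final} gives $L=\Omega(n^{(c-1)/k})$, where the constant depends on $c$.

For (b), let $k=b=\lceil\log n\rceil$ and $d=\lfloor\sqrt{n/(3k)}\rfloor$. Then $B\le4n^{3/2}$, so $2B^k\le n^{2\log n}\le W$ for large $n$. Since $n^{-1/k}\ge1/2$ and $d/k\to\infty$, inequality~\eqref{eq:final} gives $L=\Omega(db/k)=\Omega(\sqrt{n/\log n})$.
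\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{sec:upper}

Part (a) is the protocol of~\cite{BMNRST11} with weights added. Choose a prime $q$ with $\max\{n,W\}<q\le2\max\{n,W\}$. For a node $v$, let $x_v\in\mathbb F_q^n$ list the weights of its edges, with zeros for non-neighbors. Node $v$ sends to everyone its degree and the $2D$ sums $\sum_{u\in[n]}x_v(u)\,u^e \bmod q$, for $0\le e<2D$. Any set of at most $2D$ columns of this Vandermonde system is linearly independent, so the sums determine $x_v$ whenever $v$ has degree at most $D$. A receiver finds such a node, recovers its edges, and subtracts them from the degrees and sums of its neighbors. By the degeneracy bound, it can repeat this until it knows all of $G$. All nodes then select the same MST.

For (b) and (c), we use the following result of~\cite{AGM12} (see also~\cite{NY19}). With shared randomness, every node of an $n$-node graph can compute an $O(\log^3n)$-bit sketch of its neighborhood, such that a spanning forest can be recovered from all the sketches with probability at least $1-n^{-3}$.

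Let $G_{\le w}$ be the spanning subgraph formed by the edges of weight at most $w$. Each node computes its sketch of $G_{\le w}$ for every $w\in[W]$. With probability at least $1-1/n$, all $W\le n$ recovered forests $F_w$ are correct. Let $F_0$ be empty. By a fixed rule, choose $E_w\subseteq F_w\setminus F_{w-1}$ so that $F_{w-1}\cup E_w$ is a spanning forest of $G_{\le w}$. Then $E_w$ is a spanning forest of the graph obtained from $G_{\le w}$ by contracting the components of $G_{\le w-1}$, and its edges have weight exactly $w$. Hence $\bigcup_wE_w$ is a possible output of Kruskal's algorithm, and thus an MST.

For (b), all sketches are sent to all nodes, and every node computes every $E_w$. For (c), the node with ID $w\le W$ receives only the sketches of $G_{\le w-1}$ and $G_{\le w}$, and outputs $E_w$. To obtain endpoint output, it instead roots the trees of $E_w$ and uses a second round to send each non-root vertex the ID of its parent. \qed

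\section{Discussion and Open Problems}\label{sec:open}

For polynomial weights $W\ge n$ and endpoint output, the optimal one-round bandwidth lies between $\Omega(\sqrt n\log n)$ and $O(n\log n)$. The proof of Lemma~\ref{lem:info} would still apply if the $d$ shared columns pooled their views and sent one message of $d\lambda$ bits. Such a coalition could describe a minimum spanning forest of all its edges in $O(n\log n)$ bits. This suggests that a larger exponent needs an argument that also uses how little each individual column knows.

\begin{openproblem}
For polynomial weights and endpoint output, does computing an MST in one round require bandwidth $n^{1-o(1)}$?
\end{openproblem}

Theorem~\ref{thm:any} assumes error at most $1/n$ because its proof adds up, over the whole network, the probabilities of outputting a wrong edge. We do not know whether this assumption is needed.

\begin{openproblem}
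For sufficiently large polynomial weights and unrestricted output, is polynomial bandwidth still necessary in one round if the algorithm may err with probability $1/4$?
\end{openproblem}

Finally, Robinson's question~\cite{Rob23a} of whether two rounds suffice with bandwidth $O(\log n)$ is not settled by our results.

\end{document}
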